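# When Cognitive Radios Stop Meeting: Traps, Convergence and Lifetime of Same-Channel Imitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether secondary users (SUs) can learn the equilibrium of a spectrum access game when they hear only the SUs on their own channel. Iellamo, Chen and Coupechoux proposed a single-sample policy (PISAP) and a double-sample policy (DISAP) for this setting and proved convergence under an independence approximation. We analyze the exact dynamics, with imitation threshold zero.

In an infinite population, PISAP is not globally convergent for any imitation factor $\sigma$: every interior allocation with distinct payoffs traps an open set of correlated initial states. DISAP converges from every fully supported state of every spectrum access game if and only if $\sigma\le1/4$. Under a step-size bound, its convergence extends to strictly concave potential games with Lipschitz payoffs.

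The same threshold governs $N$ SUs that start independently. Here we assume that channel availabilities are i.i.d. over time, nondegenerate and bounded away from zero, and that the payoff scale $\lambda$ is a small constant. Under PISAP, and under our implementation of DISAP with $\sigma>1/4$, some hopping pattern is lost forever after $\Theta(\log N)$ iterations. With two channels, the network then permanently loses the ability to reach some equilibria. Under DISAP with $\sigma<1/4$, all patterns survive for $N^{\Omega(1/\lambda)}$ iterations with high probability.

## I. Introduction

*Cognitive radio* allows secondary users (SUs) to transmit on channels that the licensed primary users (PUs) leave idle. Without channel statistics or a coordinator, the SUs must learn how to spread over the channels. Iellamo, Chen and Coupechoux [1] proposed that they do so with Schlag's proportional and double imitation rules [3], [4]. The resulting policies are called PISAP and DISAP.

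In this paper, we study the distinctive scenario of [1], the *channel constraint*, under which an SU hears only the SUs on its own channel. These neighbors currently earn the same payoff, so the SU compares payoffs from the previous iteration and may copy a neighbor's previous channel. No control channel is needed. In [1], convergence to the Nash equilibrium (NE) is proved under the approximation that each channel holds a representative sample of the previous iteration. For the exact dynamics, the evidence given there is numerical.

The approximation hides the fact that imitation also decides who meets whom. Information travels with the SUs that alternate between channels. Suppose that these SUs are rare and that two payoffs differ by $\Delta$. Under PISAP, their number is multiplied by $1+\sigma\Delta$ when they come from the better channel and by $1-\sigma\Delta$ when they come from the worse one. The product is below one, so they can disappear before the payoffs equalize.

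Our results are threefold.

- First, in an infinite population, this effect creates non-Nash traps for every continuous, stationary single-sample rule that responds to payoff differences (Theorem 1).
- Second, another sample removes the traps if the rule is damped. DISAP converges from all fully supported states of all spectrum access games exactly when $\sigma\le1/4$ (Theorem 2 and Corollary 1). For $\sigma<1/4$, we bound the delay in terms of the initial relative entropy, with no further dependence on the number of channels (Theorem 3).
- Third, independent initialization does not protect a finite network. With fluctuating PU activity and a small fixed payoff scale, the time until a hopping pattern is lost jumps from logarithmic to at least polynomial in $N$ across the same threshold (Theorem 4). With two channels, the loss does permanent harm (Theorem 5).

The paper is organized as follows. Section II formulates the exact dynamic. Sections III and IV treat infinite and finite populations. Section V reviews related work, and Section VI concludes. The longer proofs are in the Appendix.

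## II. System Model and Imitation Dynamic Formulation

### A. System Model

There are $C\ge2$ channels with availabilities $\mu_i>0$. An *allocation* $x$ lists the shares of SUs on the channels. In the *spectrum access game* of [1], the normalized payoff on channel $i$ is
$$\pi_i(x)=\lambda\mu_i/x_i .$$
Here $\lambda=1/(N\omega)$, where $\omega$ is the throughput bound by which the policies normalize. The examples of [1] take $\omega=1$.

We assume $\pi^*:=\lambda\sum_i\mu_i<1$ and work on $\mathcal X=\{x:x_i\ge\lambda\mu_i\ \forall i\}$, where payoffs are at most one. The NE is $x_i^*=\mu_i/\sum_l\mu_l$. We have $\pi=\nabla\Phi$ for $\Phi(x)=\pi^*\sum_ix_i^*\log x_i$.

**Definition 1.** A *concave game with constant $L$* is either a spectrum access game, with $L=1$, or a game on the whole simplex $\mathcal X$ with the following properties: payoffs lie in $[0,1]$, $\pi=\nabla\Phi$ for a strictly concave $\Phi$, and $\|\pi(x)-\pi(x')\|_\infty\le L\|x-x'\|_1$.

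The second case covers access protocols whose per-user throughput is a strictly decreasing Lipschitz function of the load. In both cases the NE is unique, and for positive $x$,
$$\langle\pi(x)-\pi(x'),x'-x\rangle\le L\sum_i(x_i'-x_i)^2/x_i.\tag{1}$$
In the first case the left side equals $\sum_i\pi_i(x')(x'_i-x_i)^2/x_i$. In the second, (1) follows from Cauchy–Schwarz.

### B. Imitation Dynamic Formulation

After iteration $t$, each SU samples neighbors uniformly on its current channel and learns their channels and payoffs at $t-1$. At $t+1$ it uses the previous channel of a sampled neighbor or, by default, its own previous channel. As in the dynamics derived in [1, Sec. IV], the imitation threshold is zero.

An SU has *pattern* $(i,j)$ if its latest even iteration was spent on $i$ and its latest odd iteration on $j$. It either keeps its pattern or copies a neighbor's, so a lost pattern never returns. Let $M(t)$, $t\ge1$, be the matrix of pattern shares, with row sums $r$ and column sums $s$. Let $u=\pi(r)$ and $v=\pi(s)$.

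For odd $t$ we have $r=x(t-1)$ and $s=x(t)$. Channel $j$ then has composition $p_j=(p_{ij})_i=(M_{ij}/s_j)_i$ and average previous payoff $\bar u_j=\langle p_j,u\rangle$. An infinite population performs the *row step*
$$M_{ij}(t+1)=M_{ij}(t)\,g_i(p_j,u).$$
For even $t$ it performs the *column step*, which is the same operation on the transpose, with averages $\bar v_i$. We consider two classes of rules.

*Single-sample rules.* An SU coming from $l$ imitates a neighbor coming from $i$ with probability $F_{li}(u)$. As in [1], this does not depend on the current channel. Then
$$g_i(p,u)=1+\sum_lp_lA_{il}(u),\qquad A_{il}=F_{li}-F_{il}=-A_{li}.$$

*Rules with gain $h$.* For a continuous $h>0$, these are the aggregate monotone rules [5] with
$$g_i(p,u)=\gamma(u_i,\langle p,u\rangle),\qquad\gamma(a,b)=1+h(b)(a-b).$$
With imitation factor $\sigma\in(0,1]$, PISAP has $h(b)=\sigma$ and DISAP has $h(b)=\sigma(2-b)$. The DISAP dynamic displayed in [1] is the case $\sigma=1$.

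If $M$ has rank one, all $p_j$ coincide, the rank stays one, and the approximation of [1] is exact. We call a rule *globally convergent* in a game if $x(t)$ tends to the NE from every positive $M(1)$ with marginals in $\mathcal X$.

## III. Imitation on the Same Channel in the Asymptotic Case

For a rule with gain $h$, define the *round-trip factor*
$$R(a,b)=\gamma(a,b)\gamma(b,a)=1+h(a)h(b)(a-b)\big(\zeta(a)-\zeta(b)\big),\qquad\zeta(y)=\frac1{h(y)}-y.$$
For PISAP, $R=1-\sigma^2(a-b)^2$. For DISAP,
$$R=1+\sigma(a-b)^2\,[1-\sigma(2-a)(2-b)].$$

### A. Traps of Single Sampling and of Undamped Double Imitation

Call $x$ a *trap* if, for every $\varepsilon>0$, all trajectories starting close enough to $\operatorname{diag}(x)$ stay within $\varepsilon$ of it and converge to a diagonal matrix.

**Theorem 1.** *In any game with continuous payoffs in $[0,1]$, an interior allocation $x$ is a trap*

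1. *for every single-sample rule such that $A$ is continuous at $\pi(x)$ and $A_{ij}(\pi(x))\ne0$ for all $i\ne j$;*
2. *for every rule with gain $h$ such that $R(\pi_i(x),\pi_j(x))<1$ for all $i\ne j$.*

*In particular, if the payoffs at $x$ are pairwise distinct, then $x$ is a trap for PISAP with any $\sigma$. It is also a trap for DISAP if these payoffs are at most $2-\sigma^{-1/2}$, which always holds for $\sigma=1$.*

*Proof.* Near $\operatorname{diag}(x)$, the compositions of column $j$ and row $i$ are close to the unit vectors $\mathbf e_j$ and $\mathbf e_i$. Over two steps, an off-diagonal entry $M_{ij}$ is therefore multiplied by a factor close to
$$g_i(\mathbf e_j,\pi(x))\,g_j(\mathbf e_i,\pi(x)).$$
This equals $1-A_{ij}^2<1$ in the first case and $R<1$ in the second.

For small $\varepsilon$, the off-diagonal mass thus satisfies $m(t)\le K\theta^tm(1)$, with $\theta<1$, while $M(t)$ is in the $\varepsilon$-ball. Each step preserves all row sums or all column sums, so $\|M(t+1)-M(t)\|_1\le Km(t)$. The total displacement is $O(m(1))$. A trajectory starting close enough therefore never leaves the ball, and it converges with $m(t)\to0$. ∎

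For example, take the simulation parameters of [1], namely $\lambda=1/50$ and $\mu=(0.3,0.5,0.8)$. The uniform allocation has payoffs $(0.018,0.030,0.048)$ and is a trap for both exact dynamics of that paper.

### B. Global Convergence of Damped Double Imitation

**Theorem 2.** *Let $0<h\le\bar h<1$, let $\zeta$ be strictly increasing on $[0,1]$, and let $M(1)$ be positive with marginals in $\mathcal X$.*

1. *In any game with continuous payoffs in $[0,1]$, if $x(2t)$ and $x(2t+1)$ both converge, then both limits are NE.*
2. *In a concave game with $L\bar h<1$, $x(t)$ converges to the NE.*

*Proof outline.* If two used channels had different limiting payoffs, the product of two patterns linking them would grow geometrically, since $R>1$. In a concave game, the potential forces the marginals to converge. The full proof is in the Appendix.

**Corollary 1.** *DISAP is globally convergent in every spectrum access game if and only if $\sigma\le1/4$. PISAP is globally convergent in none.*

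*Proof.* For DISAP with $\sigma\le1/4$, we have $h\le1/2$ and $\zeta'(y)=1/(\sigma(2-y)^2)-1>0$ on $(0,1]$, so Theorem 2 applies. For the negative claims, apply Theorem 1 to an interior allocation with distinct payoffs. For DISAP with $\sigma>1/4$, take $\lambda$ small. ∎

To bound the delay, write $D(a\|b)=\sum a\log(a/b)$ and $w_{ij}=x_i^*x_j^*$. Let $\operatorname{Var}^*$ denote variance across channels with weights $x^*$.

**Theorem 3.** *In a spectrum access game, let DISAP with $\sigma<1/4$ start from a positive $M(1)$ with marginals in $\mathcal X$. Then $x(t)\to x^*$ exponentially, and*
$$\sum_{t\ge0}\operatorname{Var}^*\pi(x(t))\le\frac{15\,D(w\|M(1))+1}{\sigma(1-4\sigma)}.$$

*Proof outline.* We track $D(w\|M(t))$ and absorb the error terms into the potential. The full proof is in the Appendix.

### C. Discussion

If $M(1)\ge\delta w$, then $D(w\|M(1))\le\log(1/\delta)$. A start with very few alternating SUs therefore costs damped DISAP only a logarithmic factor, whereas it can stop PISAP forever. Lowering $\sigma$ does not repair PISAP, because its traps come from the antisymmetry of $A$.

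## IV. Imitation on the Same Channel in a Finite Population

An infinite population that draws its first two channels independently has a rank-one state and avoids the traps. A finite population is only close to rank one. We now show that ordinary PU fluctuations can amplify the difference.

### A. Channel Access Policy

Let $\mu_i(t)$ be the fraction of iteration $t$ during which channel $i$ is free. We make the following assumption.

**(F)** The vectors $\mu(t)$ are i.i.d. in $[\underline\mu,1]^C$, with $\underline\mu>0$, mean $\mu$ and nonsingular covariance. They are independent of the SUs' random choices.

The payoff is $\min\{1/2,\lambda\mu_i(t)/x_i(t)\}$, where the cap only keeps the probabilities below well defined. We hold $\lambda$ fixed as $N\to\infty$, so that $\omega$ has the order $1/N$ of the actual throughputs. The scaling $\lambda=1/N$ is not covered in this section.

> **Algorithm 1** (executed independently at each SU)
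> 1. At $t=0$ and $t=1$, choose a channel independently and uniformly.
> 2. After each iteration $t\ge1$, sample one (PISAP) or two (DISAP) SUs on the current channel, uniformly with replacement and allowing self-sampling. Let $U$ be the own payoff at $t-1$, and $U_1,U_2$ those of the samples.
> 3. Move to the first sample's previous channel with probability $\sigma[U_1-U]^+$ (PISAP) or $\sigma(2-U_2)[U_1-U]^+$ (DISAP). Otherwise return to the own previous channel.

This implementation of DISAP is simpler than the one in [1], and it has the gain $h$ given in Section II.

### B. Lifetime

Let $\tau$ be the first time at which one of the $C^2$ patterns has no holder. Put
$$\kappa=h(0)^2+h'(0),$$
so that $\kappa=\sigma^2$ for PISAP and $\kappa=\sigma(4\sigma-1)$ for DISAP.

**Theorem 4.** *Fix $C\ge2$, a law satisfying (F), and a policy from Algorithm 1 with $\kappa\ne0$. There are $c,\lambda_0>0$ such that the following holds for each fixed $\lambda\le\lambda_0$ as $N\to\infty$.*

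1. *Under PISAP, and under DISAP with $\sigma>1/4$, $\tau=\Theta(\log N)$ in probability. Precisely, $\mathbb P(\tau<c\log N)\to0$, and $\limsup_N\mathbb P(\tau>k\log N)\le K_\lambda/k$ for some $K_\lambda$ and all $k>0$.*
2. *Under DISAP with $\sigma<1/4$, $\mathbb P(\tau\le N^{c/\lambda})\to0$.*

*Proof outline.* To first order, imitation rescales the rows and columns of $M$. We measure the distance from rank one by a function that is invariant under such rescalings. Its drift is of second order and, after a correction, has the sign of $\kappa$. The full proof is in the Appendix.

**Theorem 5.** *In case 1 of Theorem 4, let $C=2$ and let $\lambda$ be small enough. With probability tending to one, by time $\tau+K_\lambda\log N$ one of the following holds forever, whatever the later PU activity:*

- *no SU changes channel; or*
- *some channel $i$ satisfies $x_i(t)+x_i(t+1)\le1$ for all $t$.*

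The proof is in the Appendix. In the first case the network has stopped learning. In the second, channel $i$ can never again carry more than half of the SUs on average, however good it becomes.

## V. Related Work

The model and its exact recursions are due to Iellamo, Chen and Coupechoux [1], who also treat the same-channel scenario in [2]. We know of no earlier convergence theorem or counterexample for these recursions from general correlated states.

Chen and Huang [6] prove convergence of imitative spectrum access on a fixed information-sharing graph. Como, Fagnani and Zino [7] treat continuous-time imitation in potential games on fixed community networks. Ackermann et al. [8] study global sampling and show, for a class of singleton games, that losing a strategy within polynomial time is exponentially unlikely. In these models the sampling structure is given, while in ours imitation changes it.

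The closest precedent for a contrast between one and several samples is due to Hofbauer and Schlag [9]. In cyclic $2\times2$ games with global sampling, they show that several samples with enough inertia keep play cycling near the equilibrium, while one sample does not. The failure found here has a different cause and occurs in congestion games, where one global sample suffices. Falniowski and Mertikopoulos [10] obtain instability of proportional imitation for large steps. Our traps exist at every step size.

Several of our tools are classical. Potentials and relative entropy are standard Lyapunov functions [11]. The loss from fluctuating growth factors appears in Lewontin and Cohen [12], and the protection of rare types by fluctuations resembles the lottery model of Chesson and Warner [13]. We use matrix scaling [14] and its entropy geometry [15], and we adapt the ideas of exponential drift [16] and noise-driven escape from unstable points [17].

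## VI. Conclusion and Further Work

In this paper, we showed that same-channel imitation can eliminate the hopping SUs on which it depends, and that a second sample with sufficient damping counteracts this. Three finite-population questions remain open: the critical case $\sigma=1/4$, payoff scales other than small constants, and the analogue of Theorem 5 for more than two channels.

## Appendix

One-step estimates are written for row steps. They hold for column steps by transposition.

### Proof of Theorem 2

Every growth factor lies in $[1-\bar h,2]$, so $M(t)$ stays positive. In a spectrum access game, $g_i\ge1-\bar h(1-u_i)\ge u_i$. The new row sums thus satisfy $r_i'\ge r_iu_i=\lambda\mu_i$, and $\mathcal X$ is invariant.

Put $W_{il}=\sum_jh(\bar u_j)M_{ij}M_{lj}/s_j$. Then
$$r_i'-r_i=\sum_jh(\bar u_j)M_{ij}(u_i-\bar u_j)=\sum_lW_{il}(u_i-u_l),\tag{2}$$
$$\Gamma:=\langle u,r'-r\rangle=\sum_{i,j}h(\bar u_j)M_{ij}(u_i-\bar u_j)^2=\sum_{i<l}W_{il}(u_i-u_l)^2.\tag{3}$$
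A *level* of a payoff vector is a maximal set of channels on which it is constant.

**Part 1.** Let the marginals tend to $\hat r,\hat s$, with payoffs $\hat u,\hat v$. Then $\Gamma\to0$. By (3), $M_{ij}M_{lj}\to0$ whenever $\hat u_i\ne\hat u_l$. This holds along odd times, and hence along all times, since an entry at most doubles in one step.

If $\hat s_j>0$, all but $o(1)$ of column $j$ therefore lies in one level of $\hat u$. That level is eventually constant, again because entries at most double. The same argument applies to rows. Consequently,
$$M_{ij}(t)\not\to0\quad\Longrightarrow\quad\bar u_j\to\hat u_i\ \text{ and }\ \bar v_i\to\hat v_j.$$

Let $\hat r_i,\hat r_k>0$, and choose $j,l$ with $M_{ij}\not\to0$ and $M_{kl}\not\to0$. The two-step growth factors of $M_{il}$ and $M_{kj}$ tend to
$$\gamma(\hat u_i,\hat u_k)\gamma(\hat v_l,\hat v_j)\quad\text{and}\quad\gamma(\hat u_k,\hat u_i)\gamma(\hat v_j,\hat v_l).$$
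Their product is $R(\hat u_i,\hat u_k)R(\hat v_j,\hat v_l)$. Since $\zeta$ is strictly increasing, this exceeds one if $\hat u_i\ne\hat u_k$. That is impossible, because $0<M_{il}M_{kj}\le1$. Thus $\hat r$ is supported on a single level.

By (2), the positive mass of the highest level is eventually nondecreasing. Hence that level supports $\hat r$, and $\hat r$ is an NE. The same holds for $\hat s$.

**Part 2.** Cauchy–Schwarz in (2) gives $\sum_i(r_i'-r_i)^2/r_i\le\bar h\Gamma$. By concavity and (1),
$$\Phi(r')-\Phi(r)\ge\langle\pi(r'),r'-r\rangle\ge(1-L\bar h)\Gamma.\tag{4}$$
So $\Phi(x(2t))$ converges and $\sum_t\Gamma<\infty$.

Let $\hat r$ be a limit point of $x(2t)$. In a small ball around it, payoffs from different levels of $\pi(\hat r)$ differ by at least some $b>0$. For $r$ in this ball, (2) and (3) show that the mass of each level changes by at most $\Gamma/b$.

Suppose that $x(2t)\not\to\hat r$, and shrink the ball so that it is left infinitely often. Take times at which $x(2t)\to\hat r$, and follow each to its next exit from the ball. The exit points have a limit point $\tilde r\ne\hat r$. Since $\sum_t\Gamma<\infty$, the allocations $\tilde r$ and $\hat r$ give the same mass to each level. Thus $\langle\pi(\hat r),\tilde r-\hat r\rangle=0$, and strict concavity gives $\Phi(\tilde r)<\Phi(\hat r)$. This contradicts the convergence of $\Phi(x(2t))$.

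Both marginals therefore converge. By Part 1, both limits equal the unique NE. ∎

### Proof of Theorem 3

Let $\phi(y)=\sigma(2y-y^2/2)$ and $\Psi(y)=\sigma(y^2-y^3/6)$, so that $\Psi'=\phi$ and $\phi'=h$. We have
$$\partial_a[\log\gamma(a,b)-\phi(a)]=\frac{\sigma(a-b)[1-\sigma(2-a)(2-b)]}{\gamma(a,b)}.$$
Since $0<\gamma\le3/2$, integration from $a=b$ gives
$$\log\gamma(a,b)\ge\phi(a)-\phi(b)+k(a-b)^2,\qquad k=\sigma(1-4\sigma)/3.$$

Let $J(t)=D(w\|M(t))$, and let $E$ denote the average over $(i,j)$ with weights $M_{ij}(t)$. Using $\pi^*x_i^*=r_iu_i=s_iv_i$, we obtain
$$J(t)-J(t+1)\ge k\operatorname{Var}^*u+\frac1{\pi^*}E[u_i\phi(u_i)-v_j\phi(\bar u_j)].$$
The function $y\phi(y)$ is convex on $[0,1]$, and $\sigma\le\Psi''\le2\sigma$. Hence
$$
\begin{aligned}
E[u_i\phi(u_i)-v_j\phi(\bar u_j)]&\ge E[(\bar u_j-v_j)\phi(\bar u_j)]\\
&\ge E[\Psi(\bar u_j)-\Psi(v_j)]\\
&\ge E[\Psi(u_i)-\Psi(v_j)]-\sigma E(u_i-\bar u_j)^2\\
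&\ge H(x(t-1))-H(x(t))-\Gamma,
\end{aligned}
$$
where $H(x)=\sum_ix_i\Psi(\pi_i(x))\in[0,\sigma\pi^*]$.

We have $\Phi(x^*)-\Phi(x)=\pi^*D(x^*\|x)$, and passing to marginals does not increase relative entropy. Applying (4) to both marginals, with $L\bar h\le1/2$, gives $\sum_t\Gamma\le4\pi^*J(1)$. Summing over time yields
$$J(T+1)+k\sum_{t=0}^{T-1}\operatorname{Var}^*\pi(x(t))\le5J(1)+\sigma,$$
which proves the stated bound.

Since $J$ is bounded, all entries stay above some $m>0$. Then
$$\Gamma\ge\sigma m\sum_ir_i(u_i-\pi^*)^2=\sigma m(\pi^*)^2\sum_i\frac{(x_i^*-r_i)^2}{r_i}\ge\sigma m(\pi^*)^2D(x^*\|r).$$
By (4), $D(x^*\|r')\le(1-\sigma m\pi^*/2)\,D(x^*\|r)$. ∎

### Proof of Theorem 4

The positive constants $c,K$, and those in $O(\cdot)$, may change from line to line. They do not depend on $\lambda$, $N$ or the state, whereas $K_\lambda$ may depend on $\lambda$. We first take $\lambda$ small and then $N$ large.

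The step from $M=M(t)$ uses $\mu(t-1)$, which is independent of $M(1),\dots,M(t)$. We split it into two parts:

- the *mean step*, from $M$ to $\bar M_{ij}=M_{ij}\gamma(u_i,\bar u_j)$;
- the *sampling error* $\xi=M(t+1)-\bar M$.

Given $M$ and $\mu(t-1)$, the error $\xi$ is a sum of $N$ independent centered terms of size $O(1/N)$. All one-step expectations are conditional on the past.

**Step 1: the marginals stay positive.** Put $\beta_k=(\underline\mu/4)^{C-k}$. Call $x$ *regular* if $x(I):=\sum_{i\in I}x_i\ge\beta_{|I|}$ for all nonempty $I$. At regular allocations, payoffs and switching probabilities are $O(\lambda)$ and the cap is inactive.

Let $r$ be regular and $|I|=k<C$. If $r(I)<2\beta_k$, then every $l\notin I$ has $r_l>\beta_{k+1}-2\beta_k\ge2\beta_k/\underline\mu$. All payoffs in $I$ then exceed all payoffs outside it, so $r(I)$ cannot decrease. If $r(I)\ge2\beta_k$, Hoeffding's inequality shows that it falls below $\beta_k$ with probability at most $Ke^{-cN}$.

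The uniform allocation has $x(I)\ge2\beta_k$. So the first irregular time $\tau_0$ satisfies $\mathbb P(\tau_0\le T)\le KTe^{-cN}$. From now on we consider states with regular marginals. By (F), for $i\ne l$,
$$\mathbb P(|u_i-u_l|\ge c\lambda)\ge c.\tag{5}$$

**Step 2: a scaling-invariant distance from rank one.** By Sinkhorn's theorem [14], for every positive matrix $M$ there is a unique matrix $S_{ij}=e^{a_i+b_j}M_{ij}$ with both marginals equal to $x^*$. It depends smoothly on $M$, by the implicit function theorem. Define
$$V=D(w\|S),\qquad G=D(S\|M),\qquad\rho=\|S-w\|_1,\qquad q_j=(S_{ij}/x_j^*)_i.$$
Rescaling rows or columns of $M$ does not change $V$. By Pinsker's inequality and a Taylor expansion at $w$, we have $c\rho^2\le\min\{V,1\}\le K\rho^2$.

Every $S'$ with both marginals $x^*$ satisfies $D(S'\|M)=D(S'\|S)+G$, because $\log(S_{ij}/M_{ij})=a_i+b_j$. In particular,
$$V+G=D(w\|M).\tag{6}$$
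If $M_{ij}$ is replaced by $M_{ij}e^{\eta_{ij}}$, the same identity gives $\Delta G=\min_{S'}[D(S'\|S)-\langle S',\eta\rangle]$. Take $S'=S$ for an upper bound, and use Pinsker's inequality for a lower bound. Together with (6), this yields
$$\Delta G\le-\langle S,\eta\rangle,\qquad0\le\Delta V-\langle S-w,\eta\rangle\le\tfrac12\|\eta\|_\infty^2.\tag{7}$$
The formula for $\Delta G$ also gives $|\Delta G|,|\Delta V|\le2\|\eta\|_\infty$.

For fixed $j$, $p_{ij}$ is proportional to $p_{i1}q_{ij}/q_{i1}$. Since $q_j=x^*+O(\rho)$, it follows that
$$p_j-p_1=O(\rho),\qquad M=rs^{\mathsf T}+O(\rho).\tag{8}$$

**Step 3: the mean step of $V$.** Put
$$y_i=\mu_i/r_i,\qquad z_j=\mu_j/s_j,\qquad y^*=\sum_i\mu_i,\qquad d^2=\sum_{i,j}M_{ij}(y_i-z_j)^2.$$
We first show that
$$p_j-p_1=q_j-q_1+O(d\rho).\tag{9}$$

The matrix $\tilde M_{ij}=M_{ij}y_i/y^*$ has row sums $x^*$ and column sums $x^*+O(d)$. Write $S_{ij}=e^{a_i+b_j}\tilde M_{ij}$, and view $S_{ij}-\tilde M_{ij}$ as a signed flow from row $i$ to column $j$. Give row $i$ the height $a_i$ and column $j$ the height $-b_j$. All flow runs downhill, so it is acyclic and decomposes into paths from sources to sinks. Each edge therefore carries $O(d)$. Thus
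$$S=\tilde M+O(d),\qquad p_{ij}=M_{ij}z_j/\mu_j=q_{ij}+O(d).\tag{10}$$

This proves (9) when $\rho$ is bounded below, and (8) proves it when $d$ is bounded below. When both are small, write $p_j=T(q_j)$, where $T(q)_i=\theta_iq_i/\langle\theta,q\rangle$ and $\theta_i=p_{i1}/q_{i1}=1+O(d)$. On the simplex, $T-\mathrm{id}$ has derivative $O(d)$, and (9) follows.

The mean step has $\eta_{ij}=\log\gamma(u_i,\bar u_j)$. Direct differentiation gives
$$\partial_a\partial_b\log\gamma(0,0)=\kappa.\tag{11}$$
Up to row and column terms, $\eta_{ij}$ is the integral of $\partial_a\partial_b\log\gamma$ over $[0,u_i]\times[\bar u_1,\bar u_j]$. This integral equals $(\kappa+O(\lambda))u_i\langle p_j-p_1,u\rangle$, which is $O(\lambda^2\rho)$. Now use (7), (9) and $\sum_jx_j^*(q_j-x^*)=0$:
$$V(\bar M)-V(M)=\kappa\sum_jx_j^*\langle q_j-x^*,u\rangle^2+O\big(\lambda^2\rho^2(d+\lambda)\big).$$
The covariance matrix of $u$ has all eigenvalues at least $c\lambda^2$. Hence the mean step satisfies
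$$\operatorname{sgn}(\kappa)\,\mathbb E\Delta V\ge\lambda^2\rho^2(c-Kd^2),\qquad|\Delta V|\le K\lambda^2\rho^2.\tag{12}$$

**Step 4: a correction for $d$.** Let $h_0=h(0)$ and $B(x)=\sum_i\mu_i^2/x_i$. We have $\eta_{ij}=h_0(u_i-\bar u_j)+O(\lambda^2)$ and $y^*x_i^*=r_iy_i=s_iz_i$. Therefore
$$\mathbb E\langle S,\eta\rangle=\frac{h_0\lambda}{y^*}\sum_{i,j}M_{ij}(y_i^2-y_iz_j)+O(\lambda^2)=\frac{h_0\lambda}{2y^*}\big[d^2+B(r)-B(s)\big]+O(\lambda^2).$$
Define $\tilde G(t)=G(M(t))-\frac{h_0\lambda}{2y^*}B(x(t-1))$, and count the change of its second term as part of the mean step. By (7), that step satisfies
$$\mathbb E\Delta\tilde G\le-c\lambda d^2+K\lambda^2,\qquad|\Delta\tilde G|\le K\lambda.\tag{13}$$

**Step 5: the case $\kappa<0$.** Let $Y=V+K_1\lambda\tilde G$ for a large constant $K_1$. By (12) and (13), the mean step satisfies
$$\mathbb E\Delta Y\le-c\lambda^2(\rho^2+d^2)+K\lambda^3,\qquad|\Delta Y|\le K\lambda^2.$$
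By (10), $M_{ij}\ge c(w_{ij}-K\rho-Kd)$. So there is a constant $m_0>0$ such that $\min M<m_0$ implies $\mathbb E\Delta Y\le-c\lambda^2$. For a small constant $\theta>0$, it also implies $\mathbb Ee^{\theta\Delta Y/\lambda^2}\le1-c$.

Call a step *exceptional* if $\|\xi\|_\infty>N^{-3/8}$ or regularity is lost. This has probability at most $Ke^{-cN^{1/4}}$. While $\min M\ge N^{-1/4}$, a nonexceptional sampling error changes $Y$ by $O(N^{-1/8})$.

With probability tending to one, $M(1)$ has regular marginals and entries at least $1/(2C^2)$. We condition on this event. Let $Z=e^{\theta Y/\lambda^2}$, stopped when $\min M<N^{-1/4}$ and set to zero at an exceptional step. When $\min M<m_0$, the expectation of $Z$ does not increase. Otherwise its next value is at most $K_\lambda$. Thus $\mathbb EZ(T)\le K_\lambda T$.

When $\min M$ falls below $N^{-1/4}$, (6) gives $Y\ge c\lambda\log N-K$. By Markov's inequality,
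$$\mathbb P(\tau\le T)\le K_\lambda TN^{-c/\lambda}+KTe^{-cN^{1/4}}+o(1).$$
Taking $T=N^{c/(2\lambda)}$ proves part 2.

For either sign of $\kappa$, a nonexceptional step with $\min M\ge N^{-1/4}$ at most halves each entry. This proves the lower bound in part 1.

**Step 6: the drift for $\kappa>0$.** Put
$$\epsilon=\frac{\lambda^{-3/2}}N,\qquad f(V)=V+\log(V+\epsilon),\qquad\chi=\frac V{V+\epsilon},\qquad Y=f(V)-K_1\lambda\tilde G.$$
At time $\tau$, define $Y$ using $\bar M$ in place of $M(\tau)$. Then $|Y|\le K\log N$ up to time $\tau\wedge\tau_0$.

We have $c\chi\le f'(V)\rho^2\le K$. By (12), the mean step has $\Delta f=f'(V)\Delta V+O(\lambda^4)$. For large $K_1$, (12) and (13) show that this step contributes at least
$$c\lambda^2\chi-K\lambda^3\tag{14}$$
to $\mathbb E\Delta Y$. For the sampling error, fix a small constant $v_0>0$ and distinguish two cases.

*Case $V\le v_0$.* By (8), all entries are at least $c$. Outside an event of probability $Ke^{-cN}$, whose contribution is $o(1)$, the segment from $\bar M$ to $M(t+1)$ lies in a fixed compact set of positive matrices. On that set $\|\nabla V\|\le K\sqrt V$ by (7), so the third derivatives of $f\circ V$ are $O(\epsilon^{-3/2})$.

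Each SU switches with probability $O(\lambda)$. Hence $\mathbb E\|\xi\|^2\le K\lambda/N$ and, through the fourth moment, $\mathbb E\|\xi\|^3\le K(\lambda/N)^{3/2}$. By Taylor's formula at $\bar M$, the sampling error changes $f$ in expectation by
$$\tfrac12\mathbb E\big[f'\,\nabla^2V[\xi,\xi]+f''\langle\nabla V,\xi\rangle^2\big]+O(\lambda^{15/4})+o(1).$$
Since $\lambda/N=\lambda^{5/2}\epsilon$, the term with $f''$ is at least $-K\lambda^{5/2}\chi$.

For the term with $f'$, let $\Lambda=\log\big(M_{11}M_{22}/(M_{12}M_{21})\big)$. Near rank one we have $V\ge c\Lambda^2$, and both sides vanish at rank one. So $\nabla^2V[\xi,\xi]\ge c\langle\nabla\Lambda,\xi\rangle^2$ at rank-one matrices.

On the event (5) for channels 1 and 2, at least $cN$ SUs switch between patterns $(1,1)$ and $(2,1)$ independently, each with probability between $c\lambda$ and $K\lambda$. Each such switch changes $\langle\nabla\Lambda,\xi\rangle$ by at least $1/N$. The variance of this quantity is therefore at least $c\lambda/N$.

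The Hessian at $\bar M$ is within $O(\sqrt{v_0})$ of the Hessian at a rank-one matrix. Also, $f'$ changes by at most a factor of two in the mean step. For small $v_0$, the term with $f'$ is thus at least
$$\frac{c\lambda}{N(V+\epsilon)}=c\lambda^{5/2}(1-\chi).$$
The sampling error changes $G$ by $o(1)$ in expectation. Adding (14), we obtain $\mathbb E\Delta Y\ge c\lambda^{5/2}$.

*Case $V>v_0$.* Now $\chi=1-o(1)$. A state with regular marginals and $V<v_0/2$ has entries at least $c$, so it lies at distance at least $c$ from $\bar M$. It is reached with probability at most $Ke^{-cN}$. On $[v_0/2,\infty)$, the function $f$ is $K$-Lipschitz.

Consider a pattern with $n\ge1$ holders. Given $\mu(t-1)$, its next count $n'$ is a sum of independent Bernoulli variables with mean $\bar n\in[n/2,2n]$. Splitting at $n'=\bar n/2$ and using Chebyshev's inequality gives
$$\mathbb E\big[\,|\log(n'/\bar n)|\,;\,n'\ge1\big]\le\frac K{\sqrt n}+\frac{K\log(2n)}n\le\frac K{\sqrt n}.$$
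Since $V$ and $G$ are Lipschitz in $\log M$, sampling costs at most $K/\sqrt{n_{\min}}+o(1)$, where $n_{\min}$ is the smallest count.

With $n_0=\lceil\lambda^{-5}\rceil$, the two cases give, for the full step,
$$\mathbb E\Delta Y\ge c\lambda^{5/2}-K\mathbf 1\{n_{\min}\le n_0\}.\tag{15}$$

**Step 7: the time spent at small counts.** Fix a pattern with count $n\ge1$. Let $\ell$ be the probability that a given holder abandons it in the next step, and $\alpha$ the probability that the pattern is lost in that step. Both are averaged over $\mu(t-1)$. Put $\hat n=\min\{n,n_0+1\}$. We claim that for every $\delta>0$ there is $K_{\lambda,\delta}$ such that, for large $N$,
$$\mathbb E\Delta\hat n\ge c\lambda\mathbf 1\{n\le n_0\}-\delta-K_{\lambda,\delta}\,\alpha.\tag{16}$$

By Chebyshev's inequality, this holds when $n$ exceeds a large $n_1=n_1(\lambda,\delta)$. Let $n\le n_1$.

If $n\le n_0$, another pattern has at least $cN$ holders on the same channel. Apply (5) to the two previous channels. Either $\ell\ge c\lambda$, or some SU adopts our pattern with probability at least $c\lambda$. The probability that any holder leaves is at most $n_1\ell$. So for all $n\le n_1$,
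$$\mathbb E\Delta\hat n\ge c\lambda\mathbf 1\{n\le n_0\}-(n_0+2)n_1\ell.$$

Given $\mu(t-1)$, the holders leave independently, and nobody adopts the pattern with probability at least $e^{-Kn_1}$. Jensen's inequality gives $\alpha\ge e^{-Kn_1}\ell^{n_1}$. Hence either $(n_0+2)n_1\ell\le\delta$, or $\alpha$ is bounded below in terms of $\lambda$ and $\delta$. This proves (16).

Let $T=\tau\wedge\tau_0\wedge N$. A pattern is lost only once, so $\mathbb E\sum_{t<T}\alpha\le1$. Summing (16) over time and over patterns gives
$$c\lambda\,\mathbb E\#\{t<T:n_{\min}\le n_0\}\le C^2\big(n_0+1+\delta\,\mathbb ET+K_{\lambda,\delta}\big).$$
Now sum (15), with $\delta$ a small multiple of $\lambda^{7/2}$. Since $|Y|\le K\log N$, we obtain $\mathbb ET\le K_\lambda\log N$. Markov's inequality and Step 1 complete part 1. ∎

### Proof of Theorem 5

If pattern $(i,i)$ is lost, no SU uses channel $i$ twice in a row, which is the second alternative. Otherwise, relabel the channels so that $M_{12}(\tau)=0$, and put $m=M_{21}$. It suffices to show that $m$ reaches zero, since all SUs then keep their channels.

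Step 1 above remains valid after $\tau$, so we may work with regular marginals. We have $s_1=r_1+m$ and $r_2=s_2+m$. The growth factors of $m$ in a row step and in a column step are $g=\gamma(u_2,\bar u_1)$ and $g'=\gamma(v_1,\bar v_2)$, where
$$u_2-\bar u_1=\frac{r_1}{s_1}(u_2-u_1),\qquad v_1-\bar v_2=\frac{s_2}{r_2}(v_1-v_2).$$

First evaluate both factors at the same matrix. Write $\log\gamma(a,b)=h_0(a-b)+\psi(a,b)$, so that $\nabla\psi=O(\lambda)$ on the payoff range. The linear parts of $\mathbb E[\log g+\log g']$ sum to
$$\frac{h_0\lambda}{s_1r_2}\big(r_1\mu_2-r_2\mu_1+s_2\mu_1-s_1\mu_2\big)=-\frac{h_0\lambda(\mu_1+\mu_2)\,m}{s_1r_2}\le-c\lambda m.$$
The remaining parts sum to $\mathbb E\log R(u_1,u_2)+O(\lambda^2m)$. By (11) and $\gamma(a,a)=1$,
$$\log R(u_1,u_2)=-(\kappa+O(\lambda))(u_1-u_2)^2.$$
By (5), its expectation is at most $-c\lambda^2$.

Between the two steps, the matrix moves by $O(\lambda m)$ in expected norm. This changes $\mathbb E\log g'$ by $O(\lambda^2m)$. For small $\lambda$, each pair of steps therefore satisfies $\mathbb E[\log g+\log g']\le-c\lambda^2$.

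By Azuma's inequality, the product of the growth factors over $K_\lambda\log N$ steps is at most $N^{-2}$ with probability tending to one. The count $Nm(t)$ divided by the running product is a nonnegative martingale that starts at no more than $N$. By Markov's inequality, the probability that the product is at most $N^{-2}$ while the count is positive is at most $1/N$. ∎
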